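# Optimal error exponents in ensemble sparse model discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble methods for model discovery run thresholded least squares on many resamples and keep the terms with high inclusion probability. Gao, Fasel, Brunton and Kutz stated that, under Gaussian noise, this makes both false discoveries and missed terms exponentially unlikely. We show that their two exponents are incompatible, and we determine the best exponents possible when only a bound on the noise variance is known. These are attained by bagging thresholded least squares with Dirichlet weights and some added rows. For any target $a>0$, the false discovery probability is at most $e^{-n(a-o(1))}$. For a fixed library and all but countably many $a$, the probability of missing a term has the best exponent available to any selector with that guarantee. One procedure achieves this at every coefficient vector, non-degenerate design and noise law, using $n^{1+o(1)}$ least-squares fits. We also give finite-sample bounds for growing libraries and weak signals.

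## 1 Introduction

Sparse identification of nonlinear dynamics (SINDy) [2] selects the terms of a differential equation by sequentially thresholded least squares (STLS). Its ensemble version [3] repeats the fit on bootstrap samples and retains the terms that appear often. The main theorem of Gao, Fasel, Brunton and Kutz [1, Theorem 4.1] asserts that, under Gaussian noise, this rule has a false discovery probability (FDP) and a true discovery probability (TDP) that converge exponentially in the sample size.

Exponential rates for selection by voting are known even under heavy tails [5, 6, 7]. Those bounds do not identify the best exponents. Here we find the whole optimal trade-off between the two exponents under a variance bound, and show that an inclusion probability rule attains it.

We prove three things.

1. The two rates stated in [1] cannot hold together for any selector. Under heavy-tailed noise, the ordinary bootstrap does not give an exponential FDP at all (Lemmas 3.1 and 3.2).
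2. Bagging with Dirichlet weights achieves any prescribed FDP exponent under finite variance alone. Its TDP exponent is optimal among all selectors, at each individual distribution (Theorem 4.1). This is the main result.
3. For fixed designs, the same algorithm has explicit finite-sample FDP and TDP bounds, with an exponent of the right order in the signal strength (Theorem 4.3).

Section 2 sets up the model and reviews earlier work. Section 3 examines the ordinary bootstrap, Section 4 presents the estimator and its guarantees, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 Model discovery as sparse regression

Let $x_i\in\mathbb R^p$ contain the candidate functions at the $i$-th snapshot, and let $y_i$ be one coordinate of the measured derivative. As in [1],
$$y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n,$$
and $X$ is the matrix with rows $x_i^T$. Write $K_\beta=\{j:\beta_j=0\}$, let $J_\beta$ be its complement, and put $q=|J_\beta|$ and $\beta_{\min}=\min_{j\in J_\beta}|\beta_j|$. A selector is a possibly randomized estimate $\hat K$ of $K_\beta$. Its errors are measured by
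$$\mathrm{FDP}=1-\Pr(K_\beta\subseteq\hat K),\qquad \mathrm{TDP}=\Pr(\hat K\subseteq K_\beta).$$

For a known $\sigma>0$, let $\mathcal P_b$ be the set of laws of $(x,y)$ with
$$\mathbb E[y-x^Tb\mid x]=0,\qquad \mathbb E(y-x^Tb)^2\le\sigma^2 .$$
We replace the Gaussian assumption of [1] by one of the following.

**(A.1)** The pairs $(x_i,y_i)$ are i.i.d. with law $P\in\mathcal P_\beta$.

**(A.2)** $X$ is deterministic with full column rank. The $\epsilon_i$ are independent and centered, and $n^{-1}\sum_i\mathbb E\epsilon_i^2\le\sigma^2$.

Both allow skewed, heavy-tailed and heteroscedastic noise.

### 2.2 Resampling, heavy tails, and error exponents

Inclusion probabilities underlie stability selection [4]. Wang, Peng and Dunson [5] obtained exponentially small selection error under moment conditions by voting over disjoint subsamples. Qian, Ying, Lam and Yin [6] proved exponential tails for subsample voting with a general learner. Ndaoud and Tsybakov [7] gave nearly minimax selectors for Gaussian designs, with a median-of-means variant for heavy tails. For a scalar mean, Minsker [8] showed that overlapping subsamples recover the Gaussian constant, at confidence levels $e^{-o(n)}$. Our regime is a fixed signal and error $e^{-cn}$, where the Gaussian constant is no longer correct (Lemma 4.2).

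The form of our exponent, and the change of measure showing that it cannot be beaten, go back to Hoeffding [9]. Zeitouni and Gutman [10] extended his universal test to general sample spaces. Kitamura [11] and Otsu [12] studied this kind of optimality for empirical likelihood with finitely many moment restrictions. Kitamura, Santos and Shaikh [13] showed that empirical likelihood cannot control the type I exponent without further assumptions.

Dirichlet weights come from Rubin's Bayesian bootstrap [14]. Their large deviation rate is a reversed Kullback–Leibler divergence [15], and finite-sample bounds for scalar weighted sums appear in [16, 17]. Gaffke's test [18] adds one extra Dirichlet coordinate, as we do. The nearest optimality result for a resampling method is that of Ming, Ramdas, Shen, Wang and Waudby-Smith [19], who prove large deviation efficiency of Gaffke's interval for a bounded mean.

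Our model has unbounded data, a conditional moment restriction and unbounded nuisance coefficients. To our knowledge, no ensemble of least-squares fits was previously known to attain its optimal exponents.

## 3 Thresholded least squares with the ordinary bootstrap

The selector of [1] thresholds the least-squares estimate on each of $n$ bootstrap samples. It places $j$ in $\hat K$ when the fraction of samples retaining $j$ is at most a constant $p_c$. Theorem 4.1 of [1] states that
$$\mathrm{FDP}\le(p-q)e^{(1-np_c)/3},\qquad \mathrm{TDP}\ge1-qe^{-n(1-2p_c)^2/6}.\tag{1}$$
The first bound is stated for every $\beta$. The second is stated under a signal condition of the form $\beta_{\min}\gtrsim\sigma\sqrt{\log n/n}$.

**Lemma 3.1.** *Let $p$ be fixed, $X^TX=nI$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$. Suppose a sequence of selectors has $\mathrm{FDP}=O(e^{-na})$ for every $\beta$. Then $\mathrm{TDP}\to0$ at every fixed $\beta$ with $0<\beta_j^2<2a\sigma^2$ for some $j$.*

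Taking $a=p_c/3$ shows that the bounds (1) cannot both hold. The argument in [1] treats the bootstrap votes as independent, whereas they are independent only given the data. A correct pair of exponents must depend on the signal.

Beyond light tails, changing the threshold does not rescue the ordinary bootstrap.

**Lemma 3.2.** *Let $p=1$, $x_i\equiv1$ and $\beta=0$, with Student noise on three degrees of freedom. Fix $p_c\in(0,1)$. There is a constant $C$ such that, for all large $n$, the bootstrap selector has $\mathrm{FDP}\ge n^{-C}$ for every threshold at most $n$ and every number of replicates.*

## 4 Dirichlet bagging of thresholded least squares

### 4.1 The inclusion probability estimator

For each index $j$ we use instruments $\phi_1,\dots,\phi_n\in\mathbb R^d$ with $\|\phi_i\|_1\le1$. They depend only on the design and are specified below. Given positive weights $w_0,\dots,w_n$ and $\theta_1,\dots,\theta_d$, put
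$$R(b)=\sum_{i=1}^nw_i(y_i-x_i^Tb)^2+\sum_{k=1}^d\frac{\big(\sum_iw_i\phi_{ik}(y_i-x_i^Tb)\big)^2}{w_0\theta_k}.\tag{2}$$
This is the residual sum of squares of an ordinary regression with $n$ reweighted rows and $d$ added rows. Call its design matrix $\tilde X$ and its least-squares solution $\bar\beta$.

> **Algorithm 1: Dirichlet bagging inclusion probability**
>
> **Input:** data, instruments, noise budget $\bar\sigma$, exponent $a>0$, concentration $m\le n$, number of replicates $B$.
>
> 1. Repeat independently $B$ times:
>    - Draw $(w_0,w_1,\dots,w_n)\sim\mathrm{Dirichlet}(1,\tfrac mn,\dots,\tfrac mn)$.
>    - Independently draw $\theta$ uniformly from the probability simplex in $\mathbb R^d$.
>    - Drop each $j$ with $\min_{b:\,b_j=0}R(b)\le\bar\sigma^2$, and include the others.
> 2. Set $p_c=1-e^{-ma}$.
>
> **Output:** $\hat K=\{j:\text{the inclusion frequency of }j\text{ is at most }p_c\}$.

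When $X$ has full column rank, a replicate drops $j$ exactly when
$$\bar\beta_j^{\,2}\le\big(\bar\sigma^2-R(\bar\beta)\big)\,\big[(\tilde X^T\tilde X)^{-1}\big]_{jj}.$$
Each vote is therefore a thresholded least-squares decision, with the threshold set by the unused noise budget. The coefficients can then be refitted outside $\hat K$, as in STLS. We write
$$\lambda=Be^{-ma},$$
so that $j\in\hat K$ exactly when at least $\lambda$ replicates drop $j$.

The weight $w_0$ stands for rare noise values absent from the sample. The second sum in (2) accounts for the variance those values would need in order to cancel the correlation between residuals and instruments.

### 4.2 The analysis of the error exponents

Fix finite Borel partitions $\mathcal G_1,\mathcal G_2,\dots$ of $\mathbb R^p$ that are nested and generate the Borel $\sigma$-field. Dyadic boxes in growing cubes, with one cell for the exterior, will do. The *cell instruments* of level $\ell$ take $d=|\mathcal G_\ell|$ and let $\phi_i$ be the indicator vector of the cell containing $x_i$. They are the same for all $j$.

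Call a law *non-degenerate* if it gives the event $\{x^Tu=0\}$ probability zero for every $u\ne0$. This holds for a linearly independent polynomial library evaluated at a state with a density. The asymptotic statements use two conditions.

**(B.1)** The dimension $p$ and the law $P$ are fixed, $P$ is non-degenerate, and $\beta\neq0$.

**(B.2)** As $n\to\infty$, $a$ is fixed, $\ell\to\infty$, $d/m\to0$ and $\lambda/n\to\infty$.

If $B/n\to\infty$, however slowly, then (B.2) holds when $m$ and $\ell$ grow slowly enough. Thus $B=\lceil n\log n\rceil$ fits suffice.

Let $\mathcal M=\{b:b_j=0\text{ for some }j\in J_\beta\}$ be the set of models that miss a true term. For a law $Q$ of $(x,y)$, let $\Lambda_b(Q)=\inf_{P'\in\mathcal P_b}\mathrm{KL}(Q\|P')$. Define
$$I(a)=\inf\{\mathrm{KL}(Q\|P):\Lambda_b(Q)\le a\text{ for some }b\in\mathcal M\},\qquad a^*=\inf_{b\in\mathcal M}\Lambda_b(P),$$
with $\inf\emptyset=\infty$. The function $I$ is non-increasing, and $I(a-)$ denotes its left limit.

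**Theorem 4.1.** *Assume (A.1). Run Algorithm 1 with $\bar\sigma=\sigma$, cell instruments, and $d\le m\le n$.*

*(i) For every $n$, $p$ and $P$, and for any partition into $d$ cells,*
$$\mathrm{FDP}\le\exp\!\big(-n\,[\,a-10(d/m)^{1/3}\,]\big)+e^{-\lambda/4}.$$

*(ii) Under (B.1) and (B.2),*
$$\liminf_{n\to\infty}-\tfrac1n\log(1-\mathrm{TDP})\ge I(a).$$

*(iii) Consider any sequence of selectors with $\liminf-\frac1n\log\mathrm{FDP}\ge a$ under every non-degenerate law in $\bigcup_b\mathcal P_b$. At every $P$ satisfying (B.1), it has*
$$\limsup_{n\to\infty}-\tfrac1n\log(1-\mathrm{TDP})\le I(a-).$$

*(iv) Under (B.1), $a^*>0$. Moreover $I(a)>0$ for $a<a^*$, and $I(a)=0$ for $a>a^*$. If (B.2) also holds and $a<a^*$, the oracle property holds at an exponential rate:*
$$\liminf_{n\to\infty}-\tfrac1n\log\Pr(\hat K\neq K_\beta)\ge\min\{a,I(a)\}>0.$$

Since $I$ is monotone, parts (ii) and (iii) match for all but countably many $a$. The algorithm is not told $\beta_{\min}$ or the noise law, yet it matches any competitor in (iii), including one designed for the particular $P$. Varying $p_c$ traces the optimal trade-off.

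Part (i) has no factor $p-q$. Its proof also covers a single trajectory, provided that each $x_i$ is determined by the past and the $\epsilon_i$ are martingale differences with conditional variance at most $\sigma^2$.

The next lemma removes the exceptional values of $a$ for common noise laws, and computes one case in closed form.

**Lemma 4.2.** *Assume (A.1) and (B.1).*

*(a) If the noise is independent of $x$ and has a Gaussian or Student density, then $I(a-)=I(a)$ for all $a>0$.*

*(b) Let $p=1$, $x\equiv1$ and $a_0=\frac12\log\big(1+\beta^2/(4\sigma^2)\big)$. Then $I(a)\ge2a_0-a$ for every noise law, and $I(a_0)=a_0$ for one of them.*

In (b), $a_0$ is therefore the largest exponent that can be guaranteed for both errors at once. It is smaller than the Gaussian value $\beta^2/(8\sigma^2)$, and agrees with it to first order for weak signals. The extremal two-point laws are those found by Nishiyama [20] for the Hellinger distance.

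### 4.3 Growing libraries and weak signals

For explicit bounds, one added row per index is enough. Under (A.2), take $d=1$. For index $j$, let $\phi\in[-1,1]^n$ maximize $\sum_i\phi_ix_{ij}$ subject to $\sum_i\phi_ix_{ik}=0$ for all $k\ne j$. This is a linear program.

Let $\rho_1$ be the smallest eigenvalue of $X^TX/n$, and let
$$\kappa=\min_{u\ne0}\frac{\|Xu\|_1}{\sqrt n\,\|Xu\|_2}\in(0,1].$$
The constant $\kappa$ is small when some combination of library terms is concentrated on few rows. Put $\bar\sigma=5\sigma$. For any $s\in(0,1]$ with $s\le\kappa\sqrt{\rho_1}\,\beta_{\min}/\bar\sigma$, define
$$D=\log\Big(1+\frac{\kappa^2s^2}{64}\Big),\qquad H=\log4+p\log\frac{9\sqrt p}{\kappa s}.$$

**Theorem 4.3.** *Assume (A.2). Run Algorithm 1 with these instruments, $\bar\sigma=5\sigma$, $m\le n$ and $6/m\le a\le3$. Then:*

*(i)* $\mathrm{FDP}\le(p-q)\big(3e^{-na/6}+e^{-\lambda/4}\big)$.

*(ii)* $\mathrm{TDP}\ge1-q\big(e^{-n(D-a-H/m)}+e^{-\lambda/6}\big)$.

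*(iii) If $a=D/2$, $m=\lceil12H/D\rceil\le n$ and $B\ge ne^{ma}$, then*
$$\Pr(\hat K\ne K_\beta)\le4p\,e^{-nD/12}.$$

Suppose $\kappa$ and $\rho_1$ are bounded below. For fixed $p$, part (iii) allows signals of order $\sigma\sqrt{\log n/n}$, as in [1]. For a fixed signal, it allows $p\log p$ up to a constant multiple of $n$, with no restriction on $q$. For weak signals and orthogonal designs, $D$ can be taken of order $\beta_{\min}^2/\sigma^2$. Lemma 3.1 shows that this order cannot be improved even for Gaussian noise.

## 5 Conclusion and discussion

Inclusion probabilities of thresholded least squares can make both selection errors exponentially small under a variance bound alone, with optimal exponents. This requires changing the estimator of [1]: Lemma 3.1 rules out the bounds (1), and Lemma 3.2 rules out the ordinary bootstrap.

The results have several limits. Exact optimality is proved for fixed $p$, and it compares selectors that must be valid for all finite-variance noise. The constants are large, the number of cells can grow quickly with dimension, and we make no claim about performance at small sample sizes. In Theorem 4.3(iii), $B$ is linear in $n$ but exponential in $p\log p$, and the required sample size is of order $(p/s^2)\log(2p/s)$. Finally, as in [1], the library is observed without error. Exact exponents for growing libraries, and for noise in the measured states, are not addressed here.

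## Appendix A. Notation

Unless stated otherwise, we rescale so that $\bar\sigma=1$. Put $\alpha=m/n\le1$, and let $\Pr_*$ denote probability over one replicate, given the data. For $r\in\mathbb R^n$, let $R[r]$ be the expression (2) with $y_i-x_i^Tb$ replaced by $r_i$.

**Quadratic scores.** The set
$$\mathcal C=\{(\nu,c)\in[0,1]\times\mathbb R^d:\|c\|_\infty^2\le\nu(1-\nu)\}$$
is convex and compact, with non-empty interior in $\mathbb R^{d+1}$. Given $r$, each point of $\mathcal C$ defines scores
$$g_i=1-\nu+2(c^T\phi_i)r_i+\nu r_i^2\ge0,$$
which are affine in $(\nu,c)$. Let $L(r)=\max_{\mathcal C}\frac1n\sum_i\log g_i$. The point $(0,0)$ shows that $L(r)\ge0$.

**The weights.** Let $\mu$ be the measure on $(0,\infty)^n$ with density proportional to $\prod_iw_i^{\alpha-1}$, normalized so that $\{\sum_iw_i\le1\}$ has mass one. The law of $w=(w_1,\dots,w_n)$ is the restriction of $\mu$ to that set. We use three standard facts, where $\xi\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$.

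- **(W1)** Multiplying each coordinate $w_i$ by $t_i>0$ multiplies the $\mu$-measure of a set by $\prod_it_i^\alpha$.
- **(W2)** In the coordinates $w=z\xi$ with $z=\sum_iw_i$, the measure $\mu$ is the product of $mz^{m-1}dz$ and the law of $\xi$.
- **(W3)** $\mathbb E\xi_i=1/n$ and $\operatorname{Var}(\sum_i\xi_it_i)\le(mn)^{-1}\sum_it_i^2$.

**Two inequalities.** For $V\sim\mathrm{Binomial}(B,\pi)$, Chernoff's bounds give
$$\Pr(V<\lambda)\le e^{-\lambda/4}\ \text{ if }\pi\ge2e^{-ma},\qquad \Pr(V\ge\lambda)\le e^{-\lambda/6}\ \text{ if }\pi\le\tfrac12e^{-ma}.\tag{3}$$
For $k,k'>0$ and $\zeta=k/(k+k')$, the bounds $\log(1+u)\le\min\{u,\sqrt u\}$ give
$$\zeta^k(1-\zeta)^{k'}\ge\exp\big(-k-\sqrt{kk'}\big).\tag{4}$$

Lemmas F.1–F.3, used below, are proved independently in Appendix F.

## Appendix B. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $\beta'$ be $\beta$ with coordinate $j$ set to zero, and let $A=\{j\notin\hat K\}$. Under $\beta$, the log-likelihood ratio $T$ of $\beta$ against $\beta'$ is normal with mean $n\beta_j^2/(2\sigma^2)$ and variance $n\beta_j^2/\sigma^2$. For $\beta_j^2/(2\sigma^2)<a'<a$,
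$$\mathrm{TDP}\le\Pr\nolimits_\beta(A)\le\Pr\nolimits_\beta(T>na')+e^{na'}\Pr\nolimits_{\beta'}(A)\to0.\qquad\square$$

*Proof of Lemma 3.2.* Choose an integer $k$ with $e^{-k}\le(1-p_c)/2$. Consider the event that $y_1,\dots,y_k>n^3$ and all other observations exceed $-n$. It has probability at least $cn^{-9k}$ for some $c>0$ and all large $n$.

On this event, a resample containing one of the first $k$ observations has mean above $n^2-n>n$, so it retains the term. A resample misses all $k$ with probability at most $e^{-k}$. By Markov's inequality, with conditional probability at least $1/2$ the fraction of resamples that miss them is below $1-p_c$. The term is then selected. $\square$

## Appendix C. Proof of Theorem 4.1

### Part (i)

Put $t=d/m\le1$ and take $r=\epsilon$. For each fixed point of $\mathcal C$,
$$\mathbb E\prod_ig_i=(1-\nu+\nu\,\mathbb E\epsilon_1^2)^n\le1.\tag{5}$$
This is the only use of (A.1). In the trajectory setting described after the theorem, the bound $\mathbb E\prod_i g_i\le1$ follows by successive conditioning.

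We pass to the maximum over $\mathcal C$ by the volume argument of [21], used for heavy-tailed data in [22]. Let $v^*\in\mathcal C$ attain $L(\epsilon)$, and let $\zeta=(d+1)/(n+d+1)$. The set $(1-\zeta)v^*+\zeta\mathcal C\subseteq\mathcal C$ has relative volume $\zeta^{d+1}$. On this set $\prod_ig_i\ge(1-\zeta)^ne^{nL(\epsilon)}$, because scores are affine and non-negative. Average (5) over the uniform law on $\mathcal C$, and apply (4) with $(d+1)/n\le2t$. This gives
$$\mathbb Ee^{nL(\epsilon)}\le e^{n(2t+\sqrt{2t})}\le e^{3.5\,nt^{1/3}}.$$

Since $(\log2)/m\le t^{1/3}$, Markov's inequality shows that
$$L(\epsilon)\le a-5t^{1/3}-(\log2)/m$$
except with probability at most $e^{-n(a-10t^{1/3})}$. When this holds, Lemma F.1(c) gives $\Pr_*(R[\epsilon]\le1)\ge2e^{-ma}$.

A replicate with $R[\epsilon]=R(\beta)\le1$ drops every $j\in K_\beta$ at once. By (3), at least $\lambda$ replicates do so, except with probability $e^{-\lambda/4}$. $\square$

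### A covering argument

Give the laws of $(x,y)$ the $\tau$-topology, generated by the maps $Q\mapsto\mathbb E_Qf$ for bounded Borel $f$. Let $Q_n$ be the empirical law. We use Sanov's theorem in this topology [23, Theorem 6.2.10]: the sublevel sets of $\mathrm{KL}(\cdot\|P)$ are compact, and for closed measurable $F$,
$$\limsup\tfrac1n\log\Pr(Q_n\in F)\le-\inf_{Q\in F}\mathrm{KL}(Q\|P).$$

Let $\mathcal T$ be the class of scores in Lemma F.2.

**Claim.** *Let $a\ge0$. Let $\mathcal Q$ be a compact set of laws $Q\ll P$ with $\Lambda_b(Q)>a$ for all $Q\in\mathcal Q$ and $b\in\mathcal M$. Then there are $a'>a$, sets $U_k\subseteq\mathcal M$, scores $g^{(k)}\in\mathcal T$ and bounded Borel functions $f_k$, for $k=1,\dots,k_0$, such that*
$$f_k(x,y)\le\log g^{(k)}(x,y-x^Tb)\quad\text{for all }b\in U_k,\tag{6}$$
*and such that $\mathcal Q$ lies in the open set*
$$\mathcal O=\{Q:\text{the sets }U_k\text{ with }\mathbb E_Qf_k>a'\text{ cover }\mathcal M\}.$$

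*Proof.* Compactify $\mathbb R^p$ by adding one point at infinity for each unit vector $u$. Let $\overline{\mathcal M}$ be the closure of the closed set $\mathcal M$ in this compactification. Fix $(Q,b)\in\mathcal Q\times\overline{\mathcal M}$.

If $b$ is finite, Lemma F.2 gives $g\in\mathcal T$ with $\mathbb E_Q\log g(x,y-x^Tb)>a$. If $b$ is at infinity in direction $u$, take $g=(1+r^2)/2$. For open neighborhoods $U^{(l)}$ decreasing to $b$, put
$$f^{(l)}(x,y)=\min\Big\{l,\ \inf_{b'\in U^{(l)}\cap\mathcal M}\log g(x,y-x^Tb')\Big\}.$$
These functions are bounded. They are Borel because the infimum may be taken over a countable dense set.

For finite $b$, they increase to $\log g(x,y-x^Tb)$. For infinite $b$, they increase to $+\infty$ on $\{x^Tu\ne0\}$, which has full $Q$-measure by non-degeneracy. In both cases, monotone convergence gives $l$ and $a_{Q,b}>a$ with $\mathbb E_Qf^{(l)}>a_{Q,b}$.

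The open sets $\{Q':\mathbb E_{Q'}f^{(l)}>a_{Q,b}\}\times U^{(l)}$ cover the compact space $\mathcal Q\times\overline{\mathcal M}$. Take a finite subcover, intersect its neighborhoods with $\mathcal M$, and let $a'$ be the least of its numbers $a_{Q,b}$. The set $\mathcal O$ is a finite union of finite intersections of sets $\{\mathbb E_Qf_k>a'\}$, so it is open and measurable. $\square$

### Part (ii)

We may assume $I(a)>0$. Fix $0\le I_0<I(a)$. By the definition of $I$, the Claim applies to $\mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le I_0\}$. Sanov's theorem gives
$$\Pr(Q_n\notin\mathcal O)\le e^{-n(I_0-o(1))}.$$

Since $\ell\to\infty$ and the partitions are nested, for large $n$ each $g^{(k)}$ is the score of a point of $\mathcal C$. Suppose $Q_n\in\mathcal O$ and a replicate drops some $j\in J_\beta$. Then $R(b)\le1$ for some $b\in\mathcal M$, and this $b$ lies in some $U_k$ with $\mathbb E_{Q_n}f_k>a'$. By Lemma F.1(b) and (6),
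$$\sum_iw_ie^{f_k(x_i,y_i)}\le1.$$
By Lemma F.1(a), this event has $\Pr_*$-probability at most $\exp(-m\,\mathbb E_{Q_n}f_k)\le e^{-ma'}$.

On $\{Q_n\in\mathcal O\}$, a replicate therefore drops some true term with probability at most $k_0e^{-ma'}$. As $m\to\infty$, this is eventually below $\frac12e^{-ma}$. By (3),
$$1-\mathrm{TDP}\le e^{-n(I_0-o(1))}+e^{-\lambda/6}.$$
Use $\lambda/n\to\infty$ and let $I_0\uparrow I(a)$. $\square$

### Part (iii)

Fix $a'<a$. Let $Q$ and $b\in\mathcal M$ satisfy $\Lambda_b(Q)\le a'$ and $\mathrm{KL}(Q\|P)<\infty$. By Lemma F.2, there is $P'\in\mathcal P_b$ with $\mathrm{KL}(Q\|P')<a$ whose $x$-marginal satisfies $P'_x\ll Q_x\ll P_x$. In particular, $P'$ is non-degenerate.

Choose $j\in J_\beta$ with $b_j=0$, and let $A=\{j\notin\hat K\}$. Under $P'$, the event $A$ is a false discovery. For $\mathrm{KL}(Q\|P')<a''<a$, the law of large numbers gives
$$Q^n(A)\le Q^n\Big(\sum_i\log\tfrac{dQ}{dP'}(x_i,y_i)>na''\Big)+e^{na''}P'^{\,n}(A)\to0.$$
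For any $\eta>0$, a second change of measure gives
$$1-\mathrm{TDP}\ge P^n(A^c)\ge e^{-n(\mathrm{KL}(Q\|P)+\eta)}\big(Q^n(A^c)-o(1)\big).$$
Hence the $\limsup$ in (iii) is at most $\mathrm{KL}(Q\|P)$. Take the infimum over $Q$ and $b$, and let $a'\uparrow a$. $\square$

### Part (iv)

Let $b\in\mathcal M$ and $r=y-x^Tb$. Suppose that $\Lambda_b(P)=0$. By Pinsker's inequality, some sequence $P_k'\in\mathcal P_b$ converges to $P$ in total variation. Let $\varphi(x)$ be bounded with bounded support. The second moments of $\varphi r$ are bounded under $P$ and all $P_k'$, so
$$\mathbb E_P[\varphi r]=\lim_k\mathbb E_{P_k'}[\varphi r]=0.$$
This forces $x^T(\beta-b)=0$ almost surely, contradicting (B.1). Thus $\Lambda_b(P)>0$ for all $b\in\mathcal M$.

By (6) and Lemma F.2, every $Q$ in the set $\mathcal O$ of the Claim has $\inf_{b\in\mathcal M}\Lambda_b(Q)\ge a'$. Applying the Claim to $\mathcal Q=\{P\}$ with $a=0$ gives $a^*>0$.

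Now apply it to $\{P\}$ with $a<a^*$. By Pinsker's inequality, $\mathcal O$ contains $\{Q:\mathrm{KL}(Q\|P)<\eta\}$ for some $\eta>0$, so $I(a)\ge\eta$. For $a>a^*$, the choice $Q=P$ gives $I(a)=0$. The last assertion follows from (i) and (ii). $\square$

## Appendix D. Proof of Lemma 4.2

(a) Given $b$, let $Q_b$ draw $x$ from $P_x$ conditioned on a ball of positive mass, and set $y=x^Tb+\epsilon$ with the original noise law. Then $Q_b\in\mathcal P_b$ and $\mathrm{KL}(Q_b\|P)<\infty$.

Suppose $\Lambda_b(Q)\le a$, and let $Q^t=(1-t)Q+tQ_b$. Convexity of $\mathcal P_b$ and joint convexity of KL give $\Lambda_b(Q^t)\le(1-t)a$ and
$$\mathrm{KL}(Q^t\|P)\le(1-t)\mathrm{KL}(Q\|P)+t\,\mathrm{KL}(Q_b\|P).$$
Letting $t\downarrow0$ gives $I(a-)\le I(a)$.

(b) Take $\sigma=1$ and, by symmetry, $\beta>0$. Lemma F.3 with $Z=y$, $M=\beta$ and $v=1$ gives $G$ with $\mathbb E_P[1/G(y)]\le e^{-2a_0}$. Its form shows that $\mathbb E_{P'}G(y)\le1$ for all $P'\in\mathcal P_0$. If $\Lambda_0(Q)\le a$, the variational inequality for KL gives $\mathbb E_Q\log G\le a$, and then
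$$\mathrm{KL}(Q\|P)\ge-\mathbb E_Q\log G+2a_0\ge2a_0-a.$$

For equality, consider the two laws on the points $\beta/2\pm\sqrt{1+\beta^2/4}$ with means $0$ and $\beta$. Both have variance one. The uniform law on these points has divergence $a_0$ from each. $\square$

## Appendix E. Proof of Theorem 4.3

### Part (i)

In this part, rescale so that $\sigma=1$ and $\bar\sigma^2=25$. Fix $j\in K_\beta$. Put $\eta=a/6\in[1/m,1/2]$ and $t_i=1+\eta\epsilon_i^2$. Then $\mathbb E\prod_it_i\le e^{n\eta}$.

The variables $u_i=\sqrt\eta\,\phi_i\epsilon_i/t_i$ satisfy $|u_i|\le\frac12$ and $|u_i-\sqrt\eta\,\phi_i\epsilon_i|\le\frac12\eta\epsilon_i^2$. Therefore
$$e^{\pm u_i}\le1\pm u_i+u_i^2\le1\pm\sqrt\eta\,\phi_i\epsilon_i+\tfrac32\eta\epsilon_i^2,$$
and so $\mathbb E\exp(\pm\sum_iu_i)\le e^{3n\eta/2}$. By Markov's inequality, except with probability $3e^{-n\eta}$,
$$\frac1n\sum_i\log t_i\le2\eta,\qquad\Big|\frac1n\sum_i\frac{\phi_i\epsilon_i}{t_i}\Big|\le\frac52\sqrt\eta .$$

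Fix such data. Since $u/(1+u)\le\log(1+u)$, we also have $\frac1n\sum_i\epsilon_i^2/t_i\le2$. Define
$$F(\xi)=\sum_i\frac{\xi_i\epsilon_i^2}{t_i}+\frac1\eta\Big(\sum_i\frac{\xi_i\phi_i\epsilon_i}{t_i}\Big)^2 .$$
By (W3), $\mathbb EF(\xi)\le2+\frac{25}4+\frac2{m\eta}<\frac{25}2$. Hence $F(\xi)\le25$ with probability at least $1/2$.

Any weights $w_i=z\xi_i/t_i$ with $z\le1-\eta$ and $F(\xi)\le25$ have $w_0\ge\eta$, and thus $R(\beta)\le F(\xi)\le25$. By (W1) and (W2), these weights have probability at least
$$\tfrac12(1-\eta)^m\prod_it_i^{-\alpha}\ge\tfrac12e^{-4m\eta}\ge2e^{-ma}.$$
Apply (3) and sum over $j\in K_\beta$. $\square$

### Part (ii)

Return to the scale $\bar\sigma=1$, so that $n^{-1}\sum_i\mathbb E\epsilon_i^2\le1$. Write $\|h\|_n^2=n^{-1}\sum_ih_i^2$. Fix $j\in J_\beta$.

By linear programming duality,
$$\sum_i\phi_ix_{ij}=\min_{u:\,u_j=1}\|Xu\|_1\ge n\kappa\sqrt{\rho_1}.$$
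Changing the sign of $\phi$ does not affect $R$. We may therefore assume that every $h=X(\beta-b)$ with $b_j=0$ satisfies $\frac1n\sum_i\phi_ih_i\ge s$.

**Two nets.** Let $\Pi$ be the orthogonal projection onto the column space of $X$. Put
$$T=2/\kappa,\qquad\eta=s/(2\sqrt p),\qquad e_i=\eta\sqrt{n\Pi_{ii}}.$$
Then $\|e\|_n=s/2$. Any $h$ in the column space with $\|h\|_n\le\eta$ has $|h_i|\le e_i$ for all $i$.

Choose $\eta$-nets, in the norm $\|\cdot\|_n$, inside the two sets
$$\{h=X(\beta-b):b_j=0,\ \|h\|_n\le T\}\quad\text{and}\quad\{h=Xu:\|h\|_n=T\}.$$
Each can be taken with at most $(1+2T/\eta)^p$ points, so together they have at most $e^H/2$ points. To a point $h^0$ of the first or second net, respectively, attach the variables
$$Z_i=\phi_i(\epsilon_i+h_i^0)-e_i\qquad\text{or}\qquad Z_i=\varsigma_i\epsilon_i+(|h_i^0|-e_i)_+-1,$$
where $\varsigma_i=\operatorname{sign}(h_i^0)\mathbf 1\{|h_i^0|>e_i\}$.

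Consider the uniform mixture of the laws of $Z_1,\dots,Z_n$. Its mean is at least $s/2$ in the first case, and at least $\kappa T-s/2-1\ge s/2$ in the second. Its variance is at most $v^2=1+(T+\frac12)^2$, and $1+v\le4/\kappa$. Apply Lemma F.3 to this mixture. By independence and the AM–GM inequality, the resulting function $G$ satisfies
$$\mathbb E\prod_iG(Z_i)^{-1}\le e^{-nD}.\tag{7}$$

**A dropped index forces a linear constraint.** Suppose $R(b)\le1$ with $b_j=0$. Put $h=X(\beta-b)$ and $r=\epsilon+h$. We claim that some net point satisfies, for every acute angle $\omega$,
$$\sum_iw_i(\cos\omega+Z_i\sin\omega)_+^2\le1.\tag{8}$$

If $\|h\|_n\le T$, take $h^0$ in the first net within $\eta$ of $h$. Then $Z_i\le\phi_ir_i$. The squared term in (8) is thus at most the score $g_i$ with $\nu=\sin^2\omega$ and $c=\sin\omega\cos\omega$. Lemma F.1(b) gives (8).

If $\|h\|_n>T$, take $h^0$ in the second net within $\eta$ of $Th/\|h\|_n$. Then $\varsigma_ih_i\ge(|h_i^0|-e_i)_+$, so $Z_i\le|r_i|-1$. Therefore
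$$(\cos\omega+Z_i\sin\omega)_+\le(\cos\omega-\sin\omega)_++|r_i|\sin\omega .$$
Since $\sum_iw_i\le1$ and $\sum_iw_ir_i^2\le1$, Minkowski's inequality bounds the left side of (8) by $\max\{\cos\omega,\sin\omega\}^2\le1$. This proves the claim.

**Conclusion.** By the form of $G$, (8) implies $\sum_iw_iG(Z_i)\le1$. Lemma F.1(a) therefore bounds the probability $\pi_j=\Pr_*(j\text{ is dropped})$ by
$$\pi_j\le\sum_{h^0}\prod_iG(Z_i)^{-\alpha}.$$
By (7) and Minkowski's inequality in $L^{1/\alpha}$, we have $\|\pi_j\|_{1/\alpha}\le\frac12e^{H-mD}$. Markov's inequality gives
$$\Pr\big(\pi_j>\tfrac12e^{-ma}\big)\le e^{-n(D-a-H/m)}.$$
Apply (3) and sum over $j\in J_\beta$. $\square$

### Part (iii)

Since $H\ge1$ and $D\le1/64$, the condition $6/m\le a\le3$ holds. Also $\lambda\ge n$ and $D-a-H/m\ge5D/12$. Every exponential in (i) and (ii) is then at most $e^{-nD/12}$. Adding the two bounds gives the result. $\square$

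## Appendix F. Technical lemmas

Part (a) of the first lemma is of a known type; compare [16, 17].

**Lemma F.1.** *Fix the data and a vector $r\in\mathbb R^n$.*

*(a) For $t_1,\dots,t_n>0$, $\Pr_*(\sum_iw_it_i\le1)\le\prod_it_i^{-\alpha}$.*

*(b) If $R[r]\le1$, then $\sum_iw_ig_i\le1$ for every point of $\mathcal C$.*

*(c) If $d\le m$, then $\Pr_*(R[r]\le1)\ge\exp\big(-m[L(r)+5(d/m)^{1/3}]\big)$.*

*Proof.* (a) By (W1), the set $\{\sum_iw_it_i\le1\}$ has $\mu$-measure $\prod_it_i^{-\alpha}$.

(b) For any $w\in\mathbb R^n$, put
$$A_0=\sum_iw_i,\quad A_2=\sum_iw_ir_i^2,\quad S_k=\sum_iw_i\phi_{ik}r_i,\quad S=\sum_k|S_k|.$$
Maximizing first over $c$ and then over $\nu$ gives
$$N(w):=\max_{\mathcal C}\sum_iw_ig_i=\text{the largest eigenvalue of }\begin{pmatrix}A_0&S\\S&A_2\end{pmatrix}.\tag{9}$$
Thus $N(w)\le z$ exactly when $A_0\le z$, $A_2\le z$ and $S^2\le(z-A_0)(z-A_2)$.

For the weights of a replicate, $w_0=1-A_0$. By Cauchy–Schwarz, $\sum_kS_k^2/\theta_k\ge S^2$. Hence $R[r]\le1$ implies $S^2\le(1-A_0)(1-A_2)$, and so $N(w)\le1$.

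(c) Put $t=d/m$ and $\zeta=d/(m+d)$. Suppose that $N(w)\le1-\zeta$. If $S=0$, then $R[r]=A_2\le1$. Otherwise, the event that $\theta_k\ge(1-\zeta)|S_k|/S$ for all $k$ has probability $\zeta^{d-1}$. On that event,
$$R[r]\le A_2+\frac{S^2}{(1-\zeta)w_0}\le A_2+\frac{(w_0-\zeta)(1-\zeta-A_2)}{(1-\zeta)w_0}\le1 .$$
The set $\{N\le1\}$ lies inside $\{\sum_iw_i\le1\}$, and $N$ is homogeneous. By (W1) and (4),
$$\Pr\nolimits_*(R[r]\le1)\ge\zeta^{d-1}(1-\zeta)^m\mu(N\le1)\ge e^{-2mt^{1/3}}\mu(N\le1).\tag{10}$$

It remains to bound $\mu(N\le1)$. Let the scores $g_i^*$ attain $L(r)$; they are all positive. First-order optimality gives $\frac1n\sum_ig_i/g_i^*\le1$ for every point of $\mathcal C$. Taking $\nu=0$ and $\nu=1$ yields $\frac1n\sum_i(1+r_i^2)/g_i^*\le2$.

For $\eta>0$, set $\tilde g_i=g_i^*+\eta(1+r_i^2)$. Then
$$\frac1n\sum_i\log\tilde g_i\le L(r)+2\eta,\qquad\frac1n\sum_i\frac{(1+r_i^2)^2}{\tilde g_i^2}\le\frac2\eta .\tag{11}$$
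By (W1), (W2) and Jensen's inequality, with coordinatewise division,
$$\mu(N\le1)=\prod_i\tilde g_i^{-\alpha}\;\mathbb E\big[N(\xi/\tilde g)^{-m}\big]\ge e^{-m(L(r)+2\eta)}\big(\mathbb EN(\xi/\tilde g)\big)^{-m}.$$

Let $w_i'=(\xi_i-1/n)/\tilde g_i$. Since $\frac1n\sum_ig_i/\tilde g_i\le1$ throughout $\mathcal C$, we have $N(\xi/\tilde g)\le1+N(w')$. Bound the eigenvalue in (9) by the Frobenius norm, and use $S^2\le d\sum_kS_k^2$ and $\sum_k\phi_{ik}^2\le1$. Then (W3) and (11) give
$$\mathbb EN(w')^2\le\frac1{mn}\sum_i\frac{1+r_i^4+2dr_i^2}{\tilde g_i^2}\le\frac{2t}\eta .$$
Hence $\mu(N\le1)\ge\exp\big(-m[L(r)+2\eta+\sqrt{2t/\eta}\,]\big)$. With $\eta=t^{1/3}/2$, the last two terms sum to $3t^{1/3}$. Combine this with (10). $\square$

The next lemma is a conditional version of the dual formulas for moment-constrained divergences in [22]. Take $\sigma=1$. Let $\mathcal T$ consist of the functions
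$$g(x,r)=(1-\eta)\big(1-\nu+2c(x)r+\nu r^2\big)+\eta\,\frac{1+r^2}2,\tag{12}$$
where $\eta\in(0,1)$, $\nu\in[0,1]$, $c(x)^2\le\nu(1-\nu)$, and $c$ is constant on the cells of some $\mathcal G_\ell$.

**Lemma F.2.** *For every law $Q$ and every $b$,*
$$\Lambda_b(Q)=\sup_{g\in\mathcal T}\mathbb E_Q\log g(x,y-x^Tb).$$
*The infimum defining $\Lambda_b(Q)$ may be restricted to laws $P'$ with $P'_x\ll Q_x$.*

*Proof.* Write $r=y-x^Tb$, and let $\Lambda$ be the supremum. Every $P'\in\mathcal P_b$ has $\mathbb E_{P'}g\le1$. The variational inequality for KL then gives $\mathbb E_Q\log g\le\mathrm{KL}(Q\|P')$, so $\Lambda\le\Lambda_b(Q)$.

For the reverse inequality, assume $\Lambda<\infty$. Since $g_0=(1+r^2)/2$ lies in $\mathcal T$, the expectation $\mathbb E_Q\log g_0$ is finite. Fix $\eta$, and allow every Borel $c$ with $c^2\le\nu(1-\nu)$ in (12).

The pairs $(\nu,c)$ form a closed, bounded, convex subset of $\mathbb R\times L^2(Q_x)$. Since $\eta\le g/g_0\le2$, the functional $\mathbb E_Q\log g$ is concave and continuous on this set. By weak compactness, it attains its maximum at some $g^*$. Pairs with $c$ constant on cells are dense, by martingale convergence. Hence $\mathbb E_Q\log g^*\le\Lambda$.

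First-order optimality gives $\mathbb E_Q[g/g^*]\le1$ for all these $g$. Thus the measure $W=(1-\eta)Q/g^*$ satisfies
$$\int\big(1-\nu+2c(x)r+\nu r^2\big)\,dW\le1$$
for all admissible $(\nu,c)$. Put
$$A_0=\int dW,\quad A_2=\int r^2dW,\quad f(x)=(1-\eta)\,\mathbb E_Q[r/g^*\mid x],\quad S=\mathbb E_Q|f|.$$
Choosing $c=\sqrt{\nu(1-\nu)}\operatorname{sign}f$ shows, as in (9), that $A_0\le1$, $A_2\le1$ and $S^2\le(1-A_0)(1-A_2)$.

Complete $W$ to a probability law $P'$ by adding mass $1-A_0$ as follows.

- If $S>0$, draw $x$ from $|f|\,Q_x/S$ and set $r=-\operatorname{sign}(f(x))\,S/(1-A_0)$.
- If $S=0$, draw $x$ from $Q_x$ and set $r=0$.

In both cases $\mathbb E_{P'}[r\mid x]=0$. The added mass contributes $S^2/(1-A_0)$ or $0$ to the second moment, so $\mathbb E_{P'}r^2\le1$. Thus $P'\in\mathcal P_b$ and $P'_x\ll Q_x$.

Finally, $P'\ge W$ gives $dQ/dP'\le g^*/(1-\eta)$. Therefore $\mathrm{KL}(Q\|P')\le\Lambda-\log(1-\eta)$. Let $\eta\downarrow0$. $\square$

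**Lemma F.3.** *Let $Z$ have mean $M>0$ and variance at most $v^2$, where $v>0$. Put $\gamma=v/(1+v)$, let $\omega$ be the acute angle with $\tan\omega=M/(1+v)$, and define*
$$G(z)=\gamma+(1-\gamma)(\cos\omega+z\sin\omega)_+^2 .$$
*Then $\mathbb E[1/G(Z)]\le\big(1+M^2/(1+v)^2\big)^{-1}$.*

*Proof.* Let $A=\cos\omega+Z\sin\omega$ and $A'=\cos\omega-(Z-M)\sin\omega/v$. Then $\mathbb EA'^2\le1$ and $(1-\gamma)A+\gamma A'=1/\cos\omega$. By Cauchy–Schwarz,
$$G(Z)\big(\gamma A'^2+1-\gamma\big)\ge\big(\gamma A'+(1-\gamma)A_+\big)^2\ge\cos^{-2}\omega .$$
Divide by $G(Z)$ and take expectations to obtain $\mathbb E[1/G(Z)]\le\cos^2\omega$, which is the stated bound. $\square$
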